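\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\def \bE {\mathbb{E}}
\def \bP {\mathbb{P}}
\def \cA {\mathcal{A}}
\def \cG {\mathcal{G}}
\def \cJ {\mathcal{J}}

\begin{document}

\title{Finite-Level Decoding of Rewired Polar Codes: One-Bit Messages and the Gap to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study successive cancellation decoding with a fixed message alphabet, when the code may be built on any successively decodable circuit of Ar\i kan's $2\times2$ gates. On Ar\i kan's own circuit three levels give positive rates, while the one-bit Gallager decoder has threshold zero. We show that, on suitably wired circuits, one-bit messages achieve positive rates over every binary-input memoryless channel of positive capacity. Over a binary symmetric channel with crossover probability $\epsilon$, expurgated codes attain rate $1-O(\epsilon^\theta)$ with block error probability $2^{-N^\beta}$, for absolute constants $\theta,\beta>0$. Linear codes attain one ninth of this rate with polynomially small error. At low noise, almost all one-bit synthetic channels can have error probability at most $N^{-\alpha}$ if $\alpha<1/2$, but not if $\alpha>1/2$. We then prove that, for each $D$ and each binary-input symmetric channel other than an erasure channel, the fraction of reliable synthetic channels stays bounded away from capacity, uniformly over all circuits and all $D$-level decoders. Thus symmetric decoders with a fixed number of levels achieve capacity only on erasure channels, however the gates are wired.
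\end{abstract}

\section{Introduction}

Polar codes \cite{Arikan} achieve the capacity of every Binary-input Memoryless Symmetric (BMS) channel by repeated use of a single gate, which turns two independent channels into a worse one and a better one. The Successive Cancellation (SC) decoder passes log-likelihood ratios (LLRs) through these gates according to
\begin{equation}\label{eq:llr}
L^-=L_1\boxplus L_2,\qquad L^+=(-1)^uL_1+L_2,
\end{equation}
where $a\boxplus b\triangleq2\tanh^{-1}(\tanh\frac a2\tanh\frac b2)$ and the bit $u$ is known from earlier decisions.

An implementation has to replace the LLRs by messages from a finite alphabet. Hassani and Urbanke \cite{HU} showed that three levels retain a sizable part of the capacity. They also examined Gallager's one-bit algorithm and found that its threshold is zero, because a vote between two bits does not reduce the error probability. Inan and Telatar \cite{IT} determined the rate of polarization of the three-level decoder, which is governed by the golden ratio, and proved a weak form of polarization for a large family of odd $D$-level quantizers.

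These works keep Ar\i kan's circuit and vary the quantizer. The same gate can be wired in many other ways, as has been done for universality \cite{SW,HUuniv}, non-stationary channels \cite{Mahdavifar} and arbitrary lengths \cite{YaoMa}. If the wiring may be chosen to suit the decoder, two questions arise:
\begin{enumerate}
\item How many levels are needed for a positive rate?
\item Does some fixed number of levels suffice for capacity?
\end{enumerate}

Further work on low-precision decoding includes \cite{Neu,Mohr,CTS}, and the cost of quantizing a single channel is studied in \cite{KT}. We are not aware of an earlier positive-rate result for one-bit SC decoding, or of a converse for channels such as the binary symmetric channel (BSC) that covers all wirings.

Our results are as follows.
\begin{itemize}
\item[(i)] One-bit messages polarize on rewired circuits. Over a BSC with small crossover probability, almost all synthetic channels can be given error probability at most $N^{-\alpha}$ for any $\alpha<1/2$, and $1/2$ is optimal. On Ar\i kan's circuit no $\alpha>0$ is possible (Theorem~\ref{thm:rate}).
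\item[(ii)] One-bit SC decoding achieves positive rates over every binary-input memoryless channel of positive capacity. With expurgation the rate tends to one as the noise vanishes (Theorem~\ref{thm:code}).
\item[(iii)] If a BMS channel is not an erasure channel, no choice of circuits lets symmetric $D$-level decoders approach its capacity for fixed $D$ (Theorem~\ref{thm:gap} and Corollary~\ref{cor:gap}).
\end{itemize}

The one-bit decoder is Gallager's, except that its ties are broken in alternating directions. Alternating AND and OR is a classical way to amplify repeated observations of a single bit \cite{MS,Valiant,Zhang}, and finite alphabets on such trees are studied in \cite{KM,JKLM}. Repetition drives the rate to zero. The new point here is that alternation can be used while almost all bits still carry data.

\section{Notation}

Logarithms are binary except for $\ln$, and $[m]\triangleq\{1,\dots,m\}$. For a BMS channel $B$, we write $I(B)$, $Z(B)$ and $P_e(B)$ for its capacity, Bhattacharyya parameter and error probability. The channels $B\boxplus B'$ and $B\circledast B'$ are the minus and plus transforms of the pair $B,B'$.

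The \emph{strength} of a BSC is the magnitude $K\in[0,\infty]$ of its LLR. Every BMS channel is equivalent to a mixture of BSCs, where in a mixture the receiver is told which component was drawn. Erasure channels are the mixtures of strengths $0$ and $\infty$.

We use the following standard facts \cite{Arikan}, \cite[Ch.~4]{RU}. Both transforms are commutative up to equivalence, distribute over mixtures and preserve degradation. The functionals $I$ and $Z$ are linear over mixtures and monotone under degradation. Moreover,
\begin{gather}
\begin{gathered}
I(B\boxplus B')+I(B\circledast B')=I(B)+I(B'),\\
I(B\boxplus B')\le\min\{I(B),I(B')\},
\end{gathered}\label{eq:I}\\
\begin{gathered}
Z(B\circledast B')=Z(B)Z(B'),\\
1-Z(B\boxplus B')\ge(1-Z(B))(1-Z(B')),
\end{gathered}\label{eq:Z}\\
1-Z\le I\le\sqrt{1-Z^2},\qquad Z\le2\sqrt{P_e}.\label{eq:IZ}
\end{gather}

\section{Polarization Circuits and Their Decoders}

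\begin{definition}[Polarization circuit]
Consider a finite acyclic network with $N$ channel uses as sources and $N$ \emph{terminals} as sinks. Each gate has a first and a second input, and a minus and a plus output. Each wire runs from one source or gate output to one terminal or gate input. Wire $w$ carries a bit $x_w$, and at every gate
$$x^-=x_1\oplus x_2,\qquad x^+=x_2.$$
The network is a polarization circuit of length $N$ if its terminals can be ordered so that, for every gate, all terminals downstream of the minus output precede all terminals downstream of the plus output.
\end{definition}

The map from the transmitted bits to the terminal bits is linear and invertible. The bit on a wire is determined by the terminal bits downstream of it. The ordering therefore ensures that $x^-$ is known before the plus output is needed.

\begin{definition}[$D$-level decoder]
A $D$-level decoder puts on each wire a message $y_w$ with at most $D$ possible values. At a source, $y_w$ is a function of the channel output. At a gate,
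$$y^-=f(y_1,y_2),\qquad y^+=g(y_1,y_2,x^-),$$
where the tables $f,g$ are arbitrary and may vary from gate to gate. Terminals are decided in order, each from its own message unless it is frozen.
\end{definition}

Freezing a set of terminals to zero gives a \emph{linear code}. An \emph{expurgated code} is a subset of such a code, used with the same decoder. As in \cite{Arikan}, we analyze the decoder that is given the true values of $x^-$. A block error occurs exactly when this decoder errs at some non-frozen terminal.

The \emph{synthetic channel} of a wire is the channel from $x_w$ to $y_w$ when all terminal bits are independent and uniform. We write $e_w$ for the smallest probability of error in guessing $x_w$ from $y_w$ under this law.

\begin{example}\label{ex:join}
Take $L$ copies of a polarization circuit and, for each terminal $i$, feed the $L$ copies of $i$ into a polarization circuit of length $L$. Ordering the new terminals first by $i$ shows that the result is a polarization circuit. Repeating this with $L=2$ gives Ar\i kan's circuit.
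\end{example}

\begin{lemma}\label{lem:tree}
In a polarization circuit, the two inputs of a gate have no upstream source or gate in common. There are at most $\frac12N\log N$ gates.
\end{lemma}
\begin{proof}
Otherwise two different paths join some source to some terminal. They separate at a gate, and the terminal is downstream of both outputs of that gate. This contradicts the ordering.

Let $n_w$ count the sources upstream of $w$. A gate replaces $n_1,n_2$ by two copies of $n_1+n_2$, which multiplies their product by at least $4$. The product of the $n_w$ is $1$ at the sources and at most $N^N$ at the terminals.
\end{proof}

It is convenient to design circuits without attending to the ordering. A \emph{pattern} of width $m$ and depth $T$ consists of $T$ layers acting on $m$ \emph{lanes}. In each layer some disjoint pairs of lanes enter gates. The gate outputs and the unpaired lanes are then assigned bijectively to the $m$ lanes. The next lemma realizes any pattern by means of time shifts, in the spirit of \cite{SW,HUuniv}.

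\begin{lemma}\label{lem:lift}
Given a pattern and $M>2^T$, there is a polarization circuit of length $mM$, made of copies of the gates of the pattern, with the following property. For every lane, at least $M-2^T$ terminals have the upstream tree obtained by unfolding the pattern backwards from the end of that lane.
\end{lemma}
\begin{proof}
Label wires by a lane and a time $\tau$. Each lane has sources at times $0,\dots,M-1$. In layer $t$, place a copy of a gate at each time $\tau$ at which both of its inputs exist. Its minus output has time $\tau$, and its plus output has time $\tau+2^{T-t}$. A wire whose partner is missing becomes a terminal. Unpaired lanes keep their times, and the wires leaving layer $T$ are terminals.

Order the terminals by time, with ties ordered arbitrarily. The delays after layer $t$ sum to $2^{T-t}-1$. So everything downstream of the minus output of a gate is strictly earlier than its plus output. By induction, after layer $t$ all wires with $2^T-2^{T-t}\le\tau<M$ exist.
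\end{proof}

\section{Two-Quantized Case}

In this section the message at a source is a hard decision whose two crossover probabilities are at most $\epsilon$. Our constructions use the tables
\begin{equation}\label{eq:maj}
y^-=y_1\oplus y_2,\qquad y^+=\mathrm{maj}(y_1\oplus x^-,\,y_2,\,b),
\end{equation}
where $b\in\{0,1\}$ is the \emph{tie-breaker} of the gate. The tie-breakers are drawn at random for the analysis and fixed afterwards.

\subsection{Fresh and Alternating Gates}

We use two kinds of gates. At a \emph{fresh} gate, $b$ is an independent fair coin. At an \emph{alternating} gate, the second input is the plus output of a preceding gate, and $b$ is the complement of that gate's tie-breaker.

Fix any values of the terminal bits. Call a gate \emph{right} if $b=x^+$, and \emph{wrong} otherwise. Fresh gates are right independently with probability $1/2$. An alternating gate has the same $x^+$ as its predecessor, so it is right exactly when its predecessor is wrong.

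Let $p_w$ be the probability, over the channel noise alone, that $y_w\ne x_w$. It is a random variable through the coins, and $\bE$ denotes the average over them. By Lemma~\ref{lem:tree}, the two inputs of a gate depend on disjoint sets of channel uses and of coins. Hence $p_1$ and $p_2$ are independent, and
\begin{equation}\label{eq:p}
p^\pm\le p_1+p_2,\qquad p^+=p_1p_2\ \text{ at a right gate.}
\end{equation}

To first order, only a wrong gate passes an error to its plus output. An error on the second input of an alternating gate came from a wrong gate, so it now meets a right one and is removed. This motivates the following \emph{coefficients} for a pattern whose first layer is fresh. Every lane starts with coefficient $1$, and
\begin{equation}\label{eq:coef}
c^-=c_1+c_2,\qquad
c^+=\begin{cases}(c_1+c_2)/2,&\text{fresh,}\\ c_1/2,&\text{alternating.}\end{cases}
\end{equation}

We will need more than the mean of $p_w$. A \emph{gauge with defect $\lambda$} is a non-decreasing concave function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ such that, for $p,q\in[0,1]$,
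\begin{equation}\label{eq:gauge}
\varphi(pq)\le\lambda\bigl(\varphi(p)+\varphi(q)\bigr)+\varphi(p)\varphi(q).
\end{equation}
The identity is a gauge with defect $0$. For $s\ge1$, let
$$\varphi_s(p)\triangleq\begin{cases}\left(\frac{s+1}{\ln(1/p)}\right)^s,&p\le\exp(-s-1),\\ 1,&\text{otherwise.}\end{cases}$$
Differentiating twice shows that $\varphi_s$ is concave. It is a gauge with defect $2^{-s}$. Indeed, let $q\le p$. If $p\le\exp(-s-1)$, then $\varphi_s(pq)\le\varphi_s(p^2)=2^{-s}\varphi_s(p)$. Otherwise $\varphi_s(pq)\le\varphi_s(q)=\varphi_s(p)\varphi_s(q)$. Note also that $\varphi_s(p)\ge p$ on $[0,1]$.

\begin{lemma}\label{lem:linear}
Consider a pattern of depth $T$ with a fresh first layer, realized inside a polarization circuit. Let $\delta_T\triangleq16^{-T}/4$, and let $\varphi$ be a gauge with defect $\lambda\le\delta_T$. Suppose the entering wires satisfy $\bE\varphi(p_w)\le z\le\delta_T$. Then a wire leaving with coefficient $c$ satisfies $\bE\varphi(p_w)\le2cz$.
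\end{lemma}
\begin{proof}
A gauge is subadditive, so \eqref{eq:p} shows that every gate input has $\bE\varphi(p_w)\le2^{T-1}z$. By \eqref{eq:gauge} and independence, every gate satisfies
$$\bE[\varphi(p^+);\text{right}]\le\xi\triangleq4^T(\lambda+z)z.$$
The coin of a fresh gate is independent of both inputs, so
$$\bE[\varphi(p^+);\text{wrong}]\le\tfrac12\bE\varphi(p_1)+\tfrac12\bE\varphi(p_2).$$
An alternating gate is wrong when its predecessor is right. This event has probability $1/2$ and is independent of $p_1$, so
$$\bE[\varphi(p^+);\text{wrong}]\le\tfrac12\bE\varphi(p_1)+\xi.$$
Compare these bounds with \eqref{eq:coef}. If $\bE\varphi(p_w)\le c_wz+E$ before a layer, the same holds after it with $2E+2\xi$ in place of $E$. The final excess is thus at most $2^{T+1}\xi\le2^{-T}z$. All coefficients are at least $2^{-T}$, which completes the proof.
\end{proof}

\subsection{Polarization of One-Bit Messages}

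An alternating gate multiplies the product of its two coefficients by $(c_1+c_2)/(2c_2)$. This is close to $1/2$ when the first input is much better than the second. The next pattern keeps almost all lanes in that situation.

\begin{definition}[Ladder]
The ladder with $k$ rungs has $m=2k+3$ lanes, named $A$, $M_0,\dots,M_k$ and $P_0,\dots,P_k$. Each of its $T$ layers acts as follows.
\begin{itemize}
\item For $j\in[k]$, a gate has first input $M_j$ and second input $P_{j-1}$. Its minus output becomes $M_{j-1}$ and its plus output becomes $P_j$. These gates are fresh in the first layer and alternating afterwards.
\item A fresh gate has inputs $A$ and $M_0$. Its minus output becomes $A$ and its plus output becomes $P_0$.
\item The unpaired lane $P_k$ becomes $M_k$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ladder}
For every $\alpha\in(0,1/2)$ there is a ladder whose final coefficients $c_1,\dots,c_m$ satisfy
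$$\mu\triangleq\frac1m\sum_{i=1}^m\log\frac1{2c_i}>\alpha(T+\log m).$$
\end{lemma}
\begin{proof}
For $j\in[k]$, let $u_j$ and $v_j$ be the coefficients of $M_j$ and $P_j$, and put $u_{k+1}=0$. Each layer after the first performs the update
$$u_j\gets u_{j+1}+v_j,\qquad v_j\gets u_j/2.$$
Take $a\ge4$ and $\rho\triangleq2^{-1/2}+1/a<1$, so that $\frac1a+\frac1{2\rho}\le\rho$. After the first layer all coefficients are at most $2$. Induction then gives, after layer $t$,
$$u_j\le4\rho^{t-1}a^{k-j},\qquad v_j\le2\rho^{t-2}a^{k-j}.$$
The other three lanes end with coefficients at most $2^T$. Hence
$$\liminf_{T\to\infty}\frac{\mu}{T+\log m}\ge\frac{2k\log(1/\rho)-3}{2k+3}.$$
The right side tends to $1/2$ as $a,k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:polar}
For every $\alpha\in(0,1/2)$ there are $C,\theta>0$ and $s\ge1$ with the following property. For every $\epsilon$ there are polarization circuits of fresh and alternating gates, with $N\to\infty$, and sets $\cG$ of at least $(1-C\epsilon^\theta-o(1))N$ terminals, such that
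$$\bE\varphi_s(p_i)\le N^{-\alpha},\qquad i\in\cG,$$
for all values of the terminal bits.
\end{lemma}
\begin{proof}
Take the ladder of Lemma~\ref{lem:ladder}, and choose $s$ with $2^{-s}\le\delta_T$. Form a pattern of $r$ rounds on the lanes $[m]^r$. In round $t$, apply the ladder to every group of $m$ lanes that differ only in coordinate $t$. Lemma~\ref{lem:lift} with $M=r2^{rT}$ realizes this pattern with
$$\log N=r(T+\log m)+\log r,$$
and all but a fraction $1/r$ of the terminals represent its lanes in equal numbers.

Choose a lane $(i_1,\dots,i_r)$ uniformly and put $z_t\triangleq\epsilon\prod_{j\le t}2c_{i_j}$. Since $\mu>0$, there is $\theta>0$ with $\frac1m\sum_i(2c_i)^\theta\le1$. Then $z_t^\theta$ is a non-negative supermartingale, so
\begin{equation}\label{eq:ville}
\bP\bigl(\max_tz_t>\delta_T\bigr)\le(\epsilon/\delta_T)^\theta.
\end{equation}
The lanes entering one ladder in round $t$ share $i_1,\dots,i_{t-1}$. Outside the event in \eqref{eq:ville}, Lemma~\ref{lem:linear} for the identity gauge therefore gives $\bE p_w\le z_t$ after round $t$.

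Let $t_0=\lfloor\sqrt r\rfloor$. By the law of large numbers, $z_{t_0}\le2^{-\mu t_0/2}$ with probability $1-o(1)$. For the lanes that remain, concavity gives $\bE\varphi_s(p_w)\le\varphi_s(2^{-\mu t_0/2})=o(1)$ after round $t_0$.

Now repeat the argument from round $t_0$ with the gauge $\varphi_s$. Its starting value is $o(1)$, so the analogue of \eqref{eq:ville} removes only a fraction $o(1)$ of the lanes. By the law of large numbers, after removing a further fraction $o(1)$, the final bound is $2^{-(\mu-o(1))r}$. This is at most $N^{-\alpha}$ for large $r$. Take $C=\delta_T^{-\theta}$.
\end{proof}

\subsection{Rate of Polarization}

The exponent $1/2$ cannot be improved by other tables or other circuits. The reason is the following inequality, proved in Appendix~\ref{app:half}.

\begin{lemma}\label{lem:half}
At every gate of a two-level decoder,
$$e^-\ge e_1+e_2-2e_1e_2,\qquad e^+\ge\tfrac12\min\{e_1,e_2\}.$$
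\end{lemma}

\begin{theorem}\label{thm:rate}
Let the channel be a BSC with crossover probability $\epsilon\in(0,1/2)$. For $\alpha>0$, let $\gamma_\alpha$ be the fraction of terminals with $e_i\le N^{-\alpha}$ under a two-level decoder.
\begin{itemize}
\item[(i)] If $\alpha<1/2$, there are circuits and decoders with $N\to\infty$ and $\gamma_\alpha\ge1-C\epsilon^\theta-o(1)$. Here $C,\theta>0$ depend only on $\alpha$.
\item[(ii)] For every circuit and decoder,
$$\gamma_\alpha\le\frac1{2\alpha}+\frac{\log(1/\epsilon)}{\alpha\log N}.$$
\item[(iii)] On Ar\i kan's circuit, $\gamma_\alpha\to0$ for every $\alpha>0$ and every sequence of decoders.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:polar} with some $\alpha'\in(\alpha,1/2)$, and average over the terminal bits. Since $p\le\varphi_s(p)$, some choice of the tie-breakers has $\sum_{i\in\cG}e_i\le N^{1-\alpha'}$. Only $o(N)$ of these terms can exceed $N^{-\alpha}$.

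(ii) Since $e_1,e_2\le1/2$, Lemma~\ref{lem:half} gives $e^-\ge\max\{e_1,e_2\}$, and hence $e^-e^+\ge e_1e_2/2$. With the gate count of Lemma~\ref{lem:tree},
$$N^{-\alpha\gamma_\alpha N}\ge\prod_ie_i\ge\epsilon^NN^{-N/2}.$$

(iii) Let $N=2^n$. The wires at depth $t$ fall into groups indexed by $\bs s\in\{+,-\}^t$, and both inputs of a gate lie in one group. The least error probability $e^{\bs s}$ in a group satisfies $e^{\bs s+}\ge e^{\bs s}/2$ and $e^{\bs s-}\ge2e^{\bs s}(1-e^{\bs s})$.

Fix $\delta\in(0,\epsilon)$ with $1-\delta>2^{-\alpha/2}$. For $\bs s\in\{+,-\}^n$, apply these bounds from the last prefix at which the error probability exceeds $\delta$. This gives
$$e^{\bs s}\ge\tfrac\delta2(1-\delta)^n2^{-X},$$
where $X\ge0$ is the largest excess of pluses over minuses in a suffix of $\bs s$. By Hoeffding's inequality and a union bound, $X\le n^{2/3}$ for all but a vanishing fraction of the $\bs s$. For these, $e^{\bs s}>N^{-\alpha}$ when $n$ is large.
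\end{proof}

\subsection{Reliable Communication}

Error probabilities near $N^{-1/2}$ are too large for a union bound over the block. They are averages, however, and Lemma~\ref{lem:polar} shows that $p_i$ is usually far smaller than its average. Whether a gate is right depends on the codeword, so the rare large values can be dealt with by selecting codewords.

\begin{theorem}\label{thm:code}
There are absolute constants $C,\theta,\beta>0$ for which the following holds. Suppose a binary-input memoryless channel has a hard decision with both crossover probabilities at most $\epsilon$. Then two-level decoders on polarization circuits with $N\to\infty$ achieve
\begin{itemize}
\item[(i)] every rate below $1-C\epsilon^\theta$ with expurgated codes, with maximal block error probability at most $2^{-N^\beta}$;
\item[(ii)] every rate below $(1-C\epsilon^\theta)/9$ with linear codes, with average block error probability $O(N^{-1/5})$.
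\end{itemize}
Over any binary-input memoryless channel of positive capacity, both error bounds are attained at some positive rate. Decoding takes $O(N\log N)$ Boolean operations.
\end{theorem}
\begin{proof}
Take a circuit from Lemma~\ref{lem:polar} with $\alpha=2/5$. Call it the inner circuit and denote its length by $N_0$.

(i) Let $\beta_0=1/(5s)$, and call a terminal $i\in\cG$ \emph{weak} if $p_i>\exp(-N_0^{\beta_0})$. Markov's inequality for $\varphi_s(p_i)$ shows that $i$ is weak with probability at most $N_0^{-1/5}$ for large $N_0$.

Fix $L=2^t$ and take $L$ inner circuits with independent coins. As in Example~\ref{ex:join}, join the copies of each terminal $i$ by Ar\i kan's circuit of length $L$ with fresh gates, and call this \emph{block $i$}. Put information on the outputs that have at least three pluses in their index and belong to a block $i\in\cG$. For large $t$, the resulting rate is as close as desired to $|\cG|/N_0$.

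Fix a codeword. The probability that some block in $\cG$ has eight weak inputs is at most $N_0L^8N_0^{-8/5}=o(1)$. With probability at least $3/4$, at most $4LN_0^{4/5}$ of these blocks have any weak input. Given both favorable events, the probability that all gates in the blocks with a weak input are right is at least $2^{-4tL^2N_0^{4/5}}$. Call the codeword \emph{good} if all three events occur. This has probability at least $2^{-o(N)}$, uniformly in the codeword. By averaging, some fixed tie-breakers make at least a fraction $2^{-o(N)}$ of the codewords good. Keep these codewords, at a rate loss of $o(1)$.

Suppose a good codeword is sent. In a block with no weak input, an output error requires an error at a non-weak input. In the other blocks all gates are right. By induction on \eqref{eq:maj}, an error at an output with $j$ pluses then requires at least $2^j$ input errors. For $j\ge3$, one of them is again at a non-weak input. The block error probability is therefore at most $N\exp(-N_0^{\beta_0})$, and we may take $\beta=\beta_0/2$.

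(ii) If the minus output of a gate is a terminal frozen to zero, then $x_1=x_2=x^+$. The rule \eqref{eq:maj} then computes AND for $b=0$ and OR for $b=1$. Every read-once AND/OR formula is thus the decoder of a repetition code on a polarization circuit.

Take nine inner circuits with independent coins. For $i\in\cG$, join the copies of $i$ by an OR of three ANDs of three inputs, and freeze everything else. For a fixed codeword, the nine input errors are independent over the noise and the coins. Each has probability at most $N_0^{-2/5}$. The formula therefore errs with probability at most $27N_0^{-6/5}$. Sum over $i$, average over the codewords and fix the tie-breakers.

Finally, a channel $W$ of positive capacity has an output set $\cA$ with $q_0\triangleq W(\cA|0)<q_1\triangleq W(\cA|1)$. Fix $\epsilon>0$ with $C\epsilon^\theta<1$. Apply an OR of $J=\lceil q_1^{-k}\ln(1/\epsilon)\rceil$ ANDs, each of $k$ indicators of $\cA$. The two crossover probabilities are at most $Jq_0^k$ and $\exp(-Jq_1^k)$, and both are at most $\epsilon$ for large $k$. Feed each source of the above circuits from such a repetition code, whose frozen terminals are ordered first. This divides the rate by the constant $Jk$.

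The complexity bound follows from Lemma~\ref{lem:tree}.
\end{proof}

Part (i) is an existence statement, and we do not give an efficient encoder for its codes. The codes of part (ii) are encoded by running the circuit backwards.

\section{$D$-Quantized Case}

We have seen that rewiring changes what two levels can do. We now show that it cannot close the gap to capacity for any fixed $D$.

\begin{theorem}\label{thm:gap}
Let $W$ be a BMS channel that is not an erasure channel, and let $D<\infty$. There is $c=c(W,D)>0$ such that, for every polarization circuit and every $D$-level decoder, at most $(I(W)-c)N$ terminals have $e_i\le c$. This holds even if the messages at the sources are left unquantized.
\end{theorem}

There is no fixed depth at which to look for the loss. A circuit may dilute its unpolarized channels among nearly perfect and nearly useless ones, and then process them in arbitrarily small steps. We therefore follow the individual components of mixtures. The first step is to pass to symmetric channels.

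\begin{lemma}\label{lem:sym}
One can attach to each wire a BMS channel $V_w$ with $P_e(V_w)=e_w$ such that the following holds. At a source, $V_w$ is a degradation of $W$. At a gate, $V^-$ and $V^+$ have at most $2D$ outputs, and are degradations of $V_1\boxplus V_2$ and $V_1\circledast V_2$ respectively.
\end{lemma}
\begin{proof}
On input $x'$, let $V_w$ draw $(x_w,y_w)$ from the law of the synthetic channel and output $(y_w,d_w)$, where $d_w=x_w\oplus x'$. The claims about $P_e$ and about sources follow from the definition and the symmetry of $W$. The pairs at the two inputs of a gate are independent by Lemma~\ref{lem:tree}. The two degradations map $(y_1,d_1,y_2,d_2)$ to $(f(y_1,y_2),d_1\oplus d_2)$ and to $(g(y_1,y_2,d_1\oplus d_2),d_2)$.
\end{proof}

\begin{definition}[$\kappa$-formula]
The $\kappa$-formulas and their weights $\nu$ are defined recursively.
\begin{itemize}
\item A BSC of strength $K\le\kappa$ is a $\kappa$-formula of weight $K^2$.
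\item If $B,B'$ are $\kappa$-formulas, so is $B\circledast B'$, with weight $\nu(B)+\nu(B')$.
\item If $B$ is a $\kappa$-formula and $E$ is a BSC of any strength, then $B\boxplus E$ is a $\kappa$-formula of weight $\nu(B)$.
\end{itemize}
\end{definition}

The LLR of such a channel is built from bounded steps. If it is usually large, it must also take many intermediate values. Appendix~\ref{app:formula} turns this into the following statement.

\begin{lemma}\label{lem:formula}
For $\kappa\ge1$ and $D$ there is $\eta_0>0$ with the following property. For every $H\ge1$ there is $c_0\in(0,1]$ such that any $\kappa$-formula with $Z\le\eta_0$ and $\nu\le H$ loses at least $c_0$ of capacity under any degradation to $2D$ outputs.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $K$ be the random strength in the BSC decomposition of $W$. Since $W$ is not an erasure channel,
$$\Delta\triangleq\tfrac15\bigl(I(W)-\bP(K=\infty)\bigr)>0.$$
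Choose $\kappa\ge1$ with $\bP(K>\kappa)\le I(W)-4\Delta$. Let $I_\kappa$ and $Z_\kappa$ be the parameters of the BSC of strength $\kappa$. Choose $\eta>0$ with
$$\eta<\min\{\tfrac12,Z_\kappa,\eta_0\},\qquad\sqrt{2\eta}\le\Delta I_\kappa.$$
A constant $H\ge\kappa^2$ will be fixed in Step 2.

\emph{Step 1: An upgraded process.} We attach to each wire a random channel, its \emph{component}, such that $V_w$ is a degradation of the mixture of the components. A component is either a \emph{live} $\kappa$-formula or a \emph{spent} BSC. To \emph{split} a channel means to replace it by a random BSC from its decomposition. Splitting leaves the mixture unchanged up to equivalence.

At a source, split $W$. The result is spent if its strength exceeds $\kappa$, and is a \emph{candidate} otherwise. At a gate, draw the components of the two inputs independently and proceed as follows.
\begin{itemize}
\item[(a)] If both are spent, split both transforms. The results are spent.
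\item[(b)] If $B$ is live and $E$ is spent with strength at most $\kappa$, then $B\circledast E$ is a candidate, and $B\boxplus E$ is split and spent.
\item[(c)] If $B$ is live and $E$ is spent with strength above $\kappa$, then $B\boxplus E$ is a candidate, and $B\circledast E$ is split and spent.
\item[(d)] If $B,B'$ are live with $\nu(B)\le\nu(B')$, then $B\circledast B'$ is a candidate. So is $B\boxplus E$, where $E$ is obtained by splitting $B'$.
\end{itemize}
Each candidate is a $\kappa$-formula. It is treated by the first rule that applies.
\begin{itemize}
\item If $Z>1-\eta$, it is \emph{discarded}.
\item If $\nu>H$, it \emph{overflows}.
\item If $Z<\eta$, it is \emph{quantized}.
\item Otherwise it is live.
\end{itemize}
A candidate that is discarded or overflows is split and becomes spent.

To quantize a candidate on wire $w$, take a kernel that degrades the current mixture on $w$ to $V_w$. Averaging it with its mirror image makes it symmetric. Apply it to this component only, split the resulting BMS channel, and declare the result spent. The new mixture still degrades to $V_w$, because the kernel can be applied to the other components afterwards. Since $\eta<Z_\kappa$, quantization occurs only at gate outputs, where $V_w$ has at most $2D$ outputs.

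All counts below are expectations, and all balances telescope over the gates. Each gate creates as many candidates as it receives live components. Hence the numbers $n_d,n_o,n_q$ of discards, overflows and quantizations satisfy $n_d+n_o+n_q\le N$.

\emph{Step 2: Overflows are rare.} Let $a,b$ be the values of $1-Z$ for the input components of a gate. By \eqref{eq:Z}, the sum of $(1-Z)^2$ over the two transforms is at least
$$(ab)^2+(a+b-ab)^2=a^2+b^2+2ab(1-a)(1-b).$$
Splitting does not lower the expectation of $(1-Z)^2$, and a quantization lowers it by at most $1$. The total over the terminals is at most $N$. Therefore
\begin{equation}\label{eq:progress}
\sum_{\text{gates}}\bE[ab(1-a)(1-b)]\le N.
\end{equation}

Now consider the sum of $\ln(1+\nu)$ over live components and candidates. Cases (a) and (c) leave it unchanged. Case (d) raises it by at most $\ln2$. Case (b) raises it by at most $K_E^2$, where $K_E\le\kappa$ is the strength of $E$.

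A live component has $Z(1-Z)\ge\eta/2$. In case (b), $Z(E)=1/\cosh(K_E/2)$, so $Z(E)(1-Z(E))\ge c_\kappa K_E^2$ for some $c_\kappa>0$. Each increase is thus at most $C_1ab(1-a)(1-b)$, where $C_1$ depends only on $\kappa$ and $\eta$. An overflow removes more than $\ln(1+H)$ from the sum. By \eqref{eq:progress},
$$n_o\ln(1+H)\le N\bigl(\ln(1+\kappa^2)+C_1\bigr).$$
Fix $H$ so that this forces $n_o\le\Delta N$, and let $c_0$ be given by Lemma~\ref{lem:formula}.

\emph{Step 3: Reliable terminals require quantizations.} Give a spent component the value $\psi\triangleq\min\{1,I/I_\kappa\}$. This is a concave non-decreasing function of $I$, so splitting does not raise its expectation.

None of the cases (a)--(d) raises the expected total value. In (a) this follows from \eqref{eq:I} and concavity. In (b) it holds because $I(B\boxplus E)\le I(E)$. In (c) the value of $E$ is already $1$, and (d) involves no spent component. A discard adds at most $\sqrt{2\eta}/I_\kappa\le\Delta$ by \eqref{eq:IZ}. An overflow or a quantization adds at most $1$. The expected total value at the terminals is therefore at most
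$$N\bP(K>\kappa)+\Delta n_d+n_o+n_q\le N(I(W)-2\Delta)+n_q.$$

Put $\zeta\triangleq\eta c_0\Delta/2$, and let $RN$ terminals have $Z(V_i)\le\zeta$. By Markov's inequality, the component of such a terminal has $Z<\eta$ with probability at least $1-\zeta/\eta$. It is then spent and has value $1$. Hence
\begin{equation}\label{eq:one}
R-\zeta/\eta\le I(W)-2\Delta+n_q/N.
\end{equation}

\emph{Step 4: Quantizations cost capacity.} Transforms and splitting preserve the expected total capacity. Each quantization lowers it by at least $c_0$, by Lemma~\ref{lem:formula}. Using $I\ge1-Z$ at the terminals, we get
\begin{equation}\label{eq:two}
R-\zeta\le I(W)-c_0n_q/N.
\end{equation}
Use \eqref{eq:one} if $n_q\le\Delta N$, and \eqref{eq:two} otherwise. In both cases $R\le I(W)-c_0\Delta/2$. Since $Z(V_i)\le2\sqrt{e_i}$, the theorem holds with $c=\zeta^2/4$.
\end{proof}

Call a decoder \emph{symmetric} if its error probability at each terminal, given correct earlier bits, does not depend on the transmitted word. This holds when \eqref{eq:llr} or its min-sum version is combined with the odd static or dynamic quantizers of \cite{IT}, and a zero message at a terminal is resolved by a fair coin.

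\begin{corollary}\label{cor:gap}
The capacity of a BMS channel can be approached by polarization circuits with symmetric decoders having a fixed number of levels if and only if it is an erasure channel.
\end{corollary}
\begin{proof}
For an erasure channel, the decoder of \cite{Arikan} has three levels. For any other channel, a code of rate above $I(W)-c$ uses a terminal with $e_i>c$. Under a symmetric decoder its block error probability then exceeds $c$.
\end{proof}

The same argument covers arbitrary tables if the frozen bits are uniformly random and the tables do not depend on them. It does not cover asymmetric tables tailored to fixed frozen values or to an expurgated code. The constant $c(W,D)$ given by the proof is extremely small, and we have not determined the true order of the gap in $D$ for general circuits.

\appendix

\subsection{Proof of Lemma~\ref{lem:half}}\label{app:half}

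The pairs $(x_1,y_1)$ and $(x_2,y_2)$ are independent. The best guess of $x_1\oplus x_2$ from $(y_1,y_2)$ is therefore the sum of the two best guesses. This proves the first inequality.

For $j\in\{1,2\}$ and $y\in\{0,1\}$, put
\begin{align*}
a_j(y)&\triangleq\bP(y_j=y\mid x_j=y),\\
b_j(y)&\triangleq\bP(y_j=y\mid x_j=1-y).
\end{align*}
Then $a_j(y)+b_j(1-y)=1$. We may label the two messages so that $a_j(y)\ge b_j(y)$ for both values of $y$, and then $b_j(0)+b_j(1)=2e_j$.

For each pair of messages, one value of $x^-$ makes them agree about $x^+$ and the other makes them disagree. The best guess of $x^+$ from $(y_1,y_2,x^-)$ thus errs with probability
$$\frac14\sum_{y,y'}\Bigl[b_1(y)b_2(y')+\min\{a_1(y)b_2(y'),\,b_1(y)a_2(y')\}\Bigr].$$
This expression is symmetric in the two inputs. So we may assume that the largest of the four ratios $b_j(y)/a_j(y)$, with $0/0=0$, is $b_1(y^*)/a_1(y^*)$. For $y=y^*$ the minimum is then $a_1(y^*)b_2(y')$. Keeping these terms and the terms $b_1(1-y^*)b_2(y')$ gives
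$$e^+\ge\tfrac14\bigl(a_1(y^*)+b_1(1-y^*)\bigr)\cdot2e_2=e_2/2.$$

\subsection{Proof of Lemma~\ref{lem:formula}}\label{app:formula}

Put $\Lambda\triangleq2D(4\kappa+2)+1$ and $\eta_0\triangleq\frac12\exp(-\Lambda/2)$. Let $B$ be a $\kappa$-formula with $Z(B)\le\eta_0$, whose leaves have strengths $K_1,\dots,K_k$ with $\sum_jK_j^2\le H$.

For a BSC $E$, the channel $B'\boxplus E$ is equivalent to $E$ followed by $B'$. So $B$ is equivalent to the following channel with output $\bs\sigma\in\{\pm1\}^k$. The input travels from the root of the formula to the leaves. It is copied at each $\circledast$, passes through $E$ at each $\boxplus E$, and finally passes through the BSC at each leaf. This has two consequences.
\begin{itemize}
\item The output law $P$ under input $0$ is a mixture of product laws with means $\pm\tanh(K_j/2)$.
\item The LLR $\ell(\bs\sigma)$ is obtained from the numbers $\sigma_jK_j$ by additions and by odd $1$-Lipschitz maps $x\mapsto x\boxplus K$. Hence $\ell$ is odd, and flipping $\sigma_j$ changes it by at most $2K_j$.
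\end{itemize}

Let $U$ be the uniform law on $\{\pm1\}^k$ and $\varrho=dP/dU$. By convexity,
\begin{align*}
\bE_U\varrho^2&\le\prod_j\bigl(1+\tanh^2(K_j/2)\bigr)\le\exp(H),\\
\bE_U\varrho^{-1}&\le\prod_j\cosh^2(K_j/2)\le\exp(H).
\end{align*}
The Cauchy--Schwarz inequality then gives, for every event $\cA$,
\begin{equation}\label{eq:change}
P(\cA)^2\le\exp(H)U(\cA),\quad U(\cA)^2\le\exp(H)P(\cA).
\end{equation}
Since $\bE_P\exp(-\ell/2)=Z(B)$, Markov's inequality gives $P(\ell>\Lambda)\ge1/2$. Thus $U(\ell>\Lambda)\ge\exp(-H)/4$. Also $U(\ell\le0)\ge1/2$, because $\ell$ is odd.

For $x\in[0,\Lambda-1]$, let $F\triangleq\min\{1,\max\{0,\ell-x\}\}$. Then
$$\mathrm{Var}_UF\ge U(F=0)\,U(F=1)\ge\exp(-H)/8.$$
Flipping one coordinate can change $F$ only if $\ell$ lies in the interval $\cJ_x\triangleq[x-2\kappa,\,x+1+2\kappa]$. Write $\bs\sigma^j$ for $\bs\sigma$ with coordinate $j$ flipped. The Poincar\'e inequality on the cube \cite[Ch.~2]{OD} gives
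$$\mathrm{Var}_UF\le\frac14\sum_j\bE_U\bigl(F(\bs\sigma)-F(\bs\sigma^j)\bigr)^2\le H\,U(\ell\in\cJ_x).$$
By \eqref{eq:change},
$$P(\ell\in\cJ_x)\ge q\triangleq\frac{\exp(-3H)}{64H^2}.$$

Take $x=i(4\kappa+2)$ for $i=0,\dots,2D$. This gives $2D+1$ intervals at mutual distance at least $1$. Their images under $\ell\mapsto\tanh(\ell/2)$ are at mutual distance at least some $d\in(0,1]$, which depends only on $\kappa$ and $D$. Under a uniform input, $S\triangleq\tanh(\ell/2)$ falls in each image with probability at least $q/2$.

Let $Y$ be a degraded output with at most $2D$ values, and put $\bar S=\bE[S|Y]$. Since $\bar S$ takes at most $2D$ values, one of the images is at distance at least $d/2$ from all of them. Hence $\bE(S-\bar S)^2\ge qd^2/8$.

The loss of capacity is the expected divergence between the posteriors $(1\pm S)/2$ and $(1\pm\bar S)/2$. By Pinsker's inequality it is at least $\frac12\bE(S-\bar S)^2$. The lemma follows with $c_0=qd^2/16$.

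\end{document}
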